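\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\elim}{\mathit{eliminate}}
\newcommand{\seq}{\mathit{sequential}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Eliminating the Weakest Link:\\ Exactly How Intractable Is Manipulation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voting rules that eliminate one candidate per round are often NP-hard to manipulate. We ask how much exponential time manipulation really needs when ties are broken in a fixed order. With $m$ candidates and $n$ votes, we show that a single voter can find a manipulation of single transferable voting (STV) in $O(1.51^m n)$ time, improving on the known bound of $O(1.62^m n)$. Assuming the Strong Exponential Time Hypothesis, the base of our algorithm, approximately $1.5098$, is optimal. Under the same hypothesis, we express the optimal base in terms of a combinatorial growth rate for the elimination version of every truncated scoring rule with integer scores, and every fixed number of manipulators. The base rises to approximately $1.7087$ if the single manipulator of STV may re-vote in each round. It is $2$ for the elimination version of veto and for Coombs' rule.
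\end{abstract}

\section{Introduction}

Many elections are decided by repeatedly removing the weakest candidate. Ireland elects its president in this way from a single ranked ballot. The International Olympic Committee has chosen host cities in the same way, but with a fresh ballot in every round. In either setting, a voter may profit from lying. One hope is that a profitable lie takes too long to find~\cite{btt}. Bartholdi and Orlin~\cite{bo} proved that manipulating single transferable voting (STV) is NP-hard, even for one voter. Davies, Narodytska and Walsh~\cite{dnw} extended this to the elimination versions of veto and of truncated scoring rules, and to Coombs' rule. They also showed that re-voting creates new opportunities to manipulate.

NP-hardness does not say how much protection these rules offer, nor which offers the most. For STV with $m$ candidates and $n$ votes, the best bound we know of is the $O(1.62^m n)$ algorithm of Conitzer, Sandholm and Lang~\cite{csl}. We therefore ask how far the hardness results can be pushed: what is the smallest $\gamma$ for which manipulation takes about $\gamma^m$ time?

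We answer this with algorithms and matching lower bounds. Throughout, ties are broken in a fixed order and the number of manipulators is constant. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) and use $m^{O(\log m)}$ unweighted votes. To each truncated scoring rule we attach a \emph{branching rate} $\lambda$, which measures how quickly the manipulators' options multiply. We prove that the optimal base is
\[
\beta(\lambda)=\max_{0\le\alpha\le1}\ \min\{\lambda^{\alpha},\,2^{H(\alpha)}\},
\]
where $H$ is the binary entropy function. Table~\ref{t:results} lists some consequences, together with our result for veto.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Scoring rule used to eliminate & One ballot & Re-voting\\
\hline
plurality & $1.5098$ & $1.7087$\\
$2$-approval & between $1.6346$ and $1.7087$ & $1.9526$\\
$k$-approval, $k\ge3$ & at most $1.7087$, and tends to it as $k\to\infty$ & $2$\\
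$(k,k-1,\ldots,1,0,\ldots,0)$, $k\ge44$ & $2$ & $2$\\
veto & $2$ (also for Coombs' rule) & $2$\\
\hline
\end{tabular}
\caption{The optimal base for one manipulator and a fixed tie-breaking order, rounded to four decimal places. Upper bounds are unconditional. Lower bounds assume SETH.}
\label{t:results}
\end{table}

The algorithm is simple. There are roughly $\lambda^r$ sets of candidates that the manipulators can remove in $r$ rounds, but never more than $\binom mr$, and we visit each of them only polynomially often. Most of our work goes into showing that nothing more can be saved. We build elections in which the manipulators' options keep multiplying at nearly the full rate until the subsets almost run out, and we use these options to encode truth assignments.

\section{Background}

We follow the terminology of~\cite{dnw}. A \emph{truncated scoring rule} $X$ of \emph{depth} $k$ is given by fixed integers $s_1\ge\cdots\ge s_k>0$, with $s_i=0$ for $i>k$. A vote gives $s_i$ points to the candidate that it ranks $i$th among those remaining. After scaling, we may suppose that $\gcd(s_1,\ldots,s_k)=1$.

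The rule $\elim(X)$ removes a candidate of lowest score and recomputes the scores, until one candidate is left. The input includes a linear order of the candidates. Of several candidates with the lowest score, the earliest in this order is removed. The rule $\seq(X)$ is the same, except that ballots may be changed between rounds.

\begin{example}
Plurality has depth $1$. Its elimination version is STV, and its sequential version is the exhaustive ballot. The $k$-approval rule has $s_1=\cdots=s_k=1$. Veto, which penalises only the last candidate in each vote, is not truncated. Coombs' rule runs $\elim(\mathit{veto})$, but stops and elects any candidate who is first in a majority of the votes.
\end{example}

In the \emph{manipulation problem}, we are given $m$ candidates, a list of $n\ge1$ unweighted votes and a preferred candidate $p$. We ask if $\ell$ further voters, the manipulators, can make $p$ win. Here $\ell\ge1$ is a constant. Under $\seq(X)$, the manipulators may re-vote, whilst the other voters keep to their given rankings. The \emph{base} of the problem is the infimum of those $\gamma>1$ for which it can be solved in $O(\gamma^m n^c)$ time for some constant $c$.

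SETH~\cite{ip} states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time.

We write $H(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$ and use the standard bounds
\[
\frac{2^{mH(r/m)}}{m+1}\le\binom mr\le2^{mH(r/m)}.
\]
For $1<\lambda\le4$, we have $\beta(\lambda)=\lambda^\alpha$, where $\alpha\in[\frac12,1)$ is the solution of $\alpha\log_2\lambda=H(\alpha)$. The function $\beta$ is continuous, increases strictly on $[1,4]$, and equals $2$ for $\lambda\ge4$.

\section{Manipulation}

In this section, we fix $\ell$, a truncated scoring rule $X$, and one of $\elim(X)$ and $\seq(X)$.

It helps to forget where the scores of the non-manipulators come from. A \emph{table} is a finite ordered set $U$ of candidates together with an integer \emph{value} $\tau(E,c)$ for each $E\subset U$ and $c\in U\setminus E$. Once $E$ has been eliminated, the score of $c$ is $\tau(E,c)$ plus the points that $c$ receives from the manipulators. The count proceeds as usual. Every election defines a table.

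A value is \emph{prohibitive} if it is so large that the candidate cannot be eliminated in that round. Since the manipulators give at most $\ell s_1$ points to anyone, we can \emph{force} an elimination by giving prohibitive values to all other candidates.

A set $E$ is \emph{reachable} if the manipulators can arrange that the first $|E|$ rounds eliminate exactly $E$. Let $R(r)$ be the largest number of reachable $r$-sets in any table. At most $\ell k$ candidates receive points from the manipulators in a round. The loser is thus among the $\ell k+1$ candidates that are lowest by value and then by tie-breaking order. Hence $R(1)\le\ell k+1$. After $r$ rounds, the count continues on a smaller table, so $R(r+r')\le R(r)R(r')$. By Fekete's lemma, the \emph{branching rate}
\[
\lambda=\lim_{r\to\infty}R(r)^{1/r}
\]
exists, and $\lambda\le\ell k+1$.

\begin{theorem}\label{t:upper}
For every $\gamma>\beta(\lambda)$, we can find a manipulation or show that none exists in $O(\gamma^m n)$ time.
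\end{theorem}

\begin{proof}
Choose $\mu>\lambda$ with $\beta(\mu)<\gamma$. The number of reachable sets of size $r=\alpha m$ is at most
\[
\min\Bigl\{R(r),\binom mr\Bigr\}=O\bigl(\min\{\mu^\alpha,2^{H(\alpha)}\}^m\bigr)=O(\beta(\mu)^m).
\]

For $\seq(X)$, we generate the reachable sets round by round and discard duplicates. From each set, we try the at most $m^{\ell k}$ ways of filling the manipulators' top $k$ positions.

For $\elim(X)$, we store with each set an ordered list, for each manipulator, of their top $k$ remaining candidates. (If fewer than $k$ remain, the list contains them all.) We start from all possible lists. The set and the lists determine the next loser. We delete the loser from the lists and refill each vacancy, at the end of the list, in all possible ways. Any ballots give rise to a sequence of such states. Conversely, any sequence of states arises from the ballots that rank candidates in the order in which they enter the lists. So only reachable sets are generated, each with at most $m^{\ell k}$ choices of lists.

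In both cases, a state is processed in $n\,m^{O(1)}$ time. We accept if we reach a state in which only $p$ remains, and recover the ballots by tracing back.
\end{proof}

We now turn to the lower bound. We will need to run one table after another, so the manipulators must leave each table with the rest of their ballots still free. A \emph{spectator} is a candidate outside the table who occupies a position on the ballots but cannot be eliminated. For $\elim(X)$, call $E$ \emph{securable} if each manipulator has an ordering of $E$ with the following property: whatever spectators are present, all ballots that begin with these orderings eliminate $E$ in the first $|E|$ rounds. For $\seq(X)$, call every reachable set securable, since spectators can be ranked last.

In both cases, \emph{securable sets can be secured one after another}. For $\elim(X)$ we concatenate the orderings, as each has vanished from the ballot by the time the next is needed. Restricting to securable sets does not lower the rate.

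\begin{lemma}\label{l:secure}
If $1<\mu<\lambda$, then for all large $r$ some table has at least $\mu^r$ securable $r$-sets.
\end{lemma}

\begin{proof}
Only $\elim(X)$ needs an argument. Take a table with $R(r)$ reachable $r$-sets. By adding candidates that have prohibitive values and are ranked last, we may suppose that it has at least $r+\ell k$ candidates. For each reachable $r$-set $E$, fix ballots that reach it. Choose a set $E^+\supset E$ of size $r+\ell k$ that contains the top $k$ remaining candidates of each of these ballots after round $r$. Choose also a chain of sets from $E$ to $E^+$ that adds one candidate at a time.

If the chain of $E'$ shares a set with the chain of $E$, then $E'\subseteq E^+$. We can therefore greedily select at least $R(r)/\binom{r+\ell k}{\ell k}$ chains, no two of which share a set. Redefine the table so that the eliminations along these chains are forced. This does not affect the first $r$ rounds.

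A candidate in the top $k$ positions of a ballot stays there until eliminated. So only members of $E^+$ occupy these positions in the first $r$ rounds. Hence all ballots that begin with the restrictions of the fixed ballots to $E^+$ also reach $E$, and are then led to $E^+$. The selected sets $E^+$ are thus distinct and securable. We have added a constant number of rounds and lost a factor polynomial in $r$, so the lemma follows.
\end{proof}

These tables may use exponentially many candidates, most of whom survive on any given branch. The main step is to let different branches share candidates. The difficulty is that a table sees only the set of eliminated candidates. Two branches that arrive at the same set can never be told apart again.

\begin{lemma}\label{l:block}
If $1<\gamma<\beta(\lambda)$, there are integers $b>r>0$ and $g>0$ with $2^g\ge\gamma^b$, and a table on $b$ candidates with at least $2^g$ securable $r$-sets.
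\end{lemma}

\begin{proof}
Choose a rational $\alpha\in(0,1)$ and $\mu\in(1,\lambda)$ such that
\begin{equation}\label{e:mu}
\gamma<\mu^\alpha<2^{H(\alpha)}.
\end{equation}
Apply Lemma~\ref{l:secure} with a rate between $\mu$ and $\lambda$. For large $r_0$, we obtain a table $G$ with distinct securable $r_0$-sets $E_1,\ldots,E_q$, where $q\ge3\mu^{r_0}$. We call the candidates of $G$ \emph{roles}, and number them $1,\ldots,u$ in tie-breaking order.

Put $\rho=qr_0$. As $q!\ge(q/3)^q\ge\mu^\rho$, we can fix a set $\Pi$ of $Q=\lceil\mu^\rho\rceil$ permutations of $\{1,\ldots,q\}$. If $r_0$ is large enough, (\ref{e:mu}) remains true when $\mu$ is replaced by $Q^{1/\rho}$. We make this replacement, so that $Q=\mu^\rho$. Let $e_i$ be the number of the sets $E_1,\ldots,E_q$ that contain role $i$. Then $\sum_ie_i=\rho$. Everything chosen so far is now a constant.

\step{A random tree.}
Let $L$ be a large integer for which $h=\alpha L$ is an integer. The new table has classes of candidates $C_1,\ldots,C_u$, consecutive in the tie-breaking order, with $|C_i|=e_iL+q$. Thus $b=\rho L+qu$.

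Take the complete $Q$-ary tree of depth $h$, and label the edges out of each internal node by $\Pi$. Each node $v$ has a set $S_v$ of remaining candidates. At the root, all candidates remain. At every node $v$, including the leaves, and for every $i$, we use fresh randomness to pick a uniformly random sequence of $q$ distinct members of $S_v\cap C_i$. The $a$th members of these $u$ sequences form the $a$th \emph{copy} of $G$ at $v$. Each copy has the same tie-breaking order as $G$. Let $I_v$ be the set of the $qu$ candidates picked at $v$.

To obtain the set of the child along edge $\pi$, we delete from copy $a$ the candidates whose roles lie in $E_{\pi(a)}$, for $a=1,\ldots,q$. Whatever $\pi$ is, this deletes exactly $e_i$ members of $C_i$. So $|S_v\cap C_i|=e_i(L-t)+q$ at depth $t$, and the picks are always possible.

Say that $v$ \emph{collides} with another node $v'$ of the same depth if $S_v\setminus S_{v'}\subseteq I_v$. Call $v$ \emph{bad} if it collides with some node. We claim that each node is bad with probability $O(L^{-2})$, uniformly over the nodes.

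Fix $v$ at depth $t$. Suppose that the last common ancestor $w$ of $v$ and $v'$ has depth $t-j-1$, where $0\le j<h$. For each $j$, there are at most $Q^{j+1}$ such nodes $v'$. Let $x$ be the child of $w$ on the way to $v$. Put $J=2qu+3$.

\step{Close relatives: $j<J$.}
The edges from $w$ towards $v$ and $v'$ carry different permutations, which must differ in at least two places. The sets $E_a$ are distinct and of equal size. Hence there are two candidates in $S_x\setminus S_{v'}$ that are determined by the picks at $w$ and above. If $v$ collides with $v'$, each of the two is picked at one of the $j+1$ nodes on the path from $x$ to $v$.

Their classes have $e_i\ge1$, and so always retain at least $L-h$ members. Given all earlier picks, a node therefore picks one specified candidate from these classes with probability at most $q/(L-h)$, and two specified candidates with probability at most the square of this. So $v$ collides with $v'$ with probability at most $((j+1)q/(L-h))^2$. There are only constantly many close relatives, so they contribute $O(L^{-2})$ in total.

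\step{Distant relatives: $j\ge J$.}
Condition on the picks along the path from the root to $v'$. This fixes $S_x$ and $S_{v'}$. By symmetry, $S_x\setminus S_v$ is uniformly distributed over the subsets of $S_x$ that have $e_ij$ members in each class $C_i$. The number of these subsets is
\[
\prod_i\binom{e_i(L-t+j)+q}{e_ij}\ \ge\ \prod_i\binom{L-h+j}{j}^{e_i}=\binom{L-h+j}{j}^{\rho}.
\]
A collision implies $|S_{v'}\setminus S_v|=|S_v\setminus S_{v'}|\le qu$, which leaves at most $(b+1)^{2qu}$ possibilities for $S_v$. Summing over the nodes $v'$ with this value of $j$, the probability of a collision is at most
\[
Q\,(b+1)^{2qu}\,\psi(j)^\rho,\qquad\text{where }\ \psi(j)=\mu^j\Big/\binom{L-h+j}{j}.
\]
The ratio $\psi(j+1)/\psi(j)=\mu(j+1)/(L-h+j+1)$ increases with $j$. So the maximum of $\psi$ on $[J,h]$ is at an endpoint. Now $\psi(J)=O(L^{-J})$, whilst
\[
\psi(h)\le(L+1)\bigl(\mu^\alpha2^{-H(\alpha)}\bigr)^L
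\]
is exponentially small by (\ref{e:mu}). The distant relatives therefore contribute $O(L\cdot L^{2qu}\cdot L^{-J})=O(L^{-2})$. This proves the claim.

\step{The table.}
A given path from the root to a leaf contains a bad node with probability $O(1/L)$. For large $L$, we can thus fix the picks so that at least half of these paths contain no bad node. We keep only the nodes on such paths.

Let $v$ be a kept internal node. A \emph{state} of $v$ is a set $S$ obtained from $S_v$ by deleting, for some $a\in\{1,\ldots,q\}$, exactly $r_0$ members of each of the first $a-1$ copies and fewer than $r_0$ members of copy $a$. When $S$ is the set of remaining candidates, we give the members of copy $a$ the values prescribed by $G$, and give everyone else prohibitive values.

This is consistent. The size of $S$ determines both $a$ and the depth of $v$. If $S$ were also a state of $v'\ne v$, then $S_v\setminus I_v\subseteq S\subseteq S_{v'}$, and $v$ would be bad. For the same reason, different kept leaves have different sets $S_v$. All values not yet defined are set to $0$.

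Whilst a copy of $G$ is running, all other candidates are spectators. So the manipulators can follow any kept path by securing the appropriate set in one copy after another. This gives at least $Q^h/2=\mu^{\alpha\rho L}/2$ securable sets of size $r=\rho h<b$. By (\ref{e:mu}), this number exceeds $2\gamma^b$ for large $L$. We take $g=\lfloor\log_2(Q^h/2)\rfloor$.
\end{proof}

It remains to produce such values with real votes. A \emph{symmetric profile} with parameter $D$ has the same positive number of votes for each sequence of $D$ distinct candidates. Each vote begins with its sequence, called the \emph{head}. The rest of the vote is the \emph{tail}. Whichever set $S$ of candidates remains, every member of $S$ earns the same number $\sigma(S)$ of points from its appearances in heads.

We set aside \emph{padding} candidates $a_1,\ldots,a_{k-1}$ and a \emph{bank} $z$, and call all other candidates \emph{ordinary}. A \emph{term of degree $d$} for an ordinary candidate is an integer function of $S$ that depends only on $S\cap W$, for some set $W$ of at most $d$ ordinary candidates. Its \emph{size} is its largest absolute value.

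\begin{lemma}\label{l:votes}
For each $d$, there is a constant $K$ with the following property. Take a symmetric profile with $m$ candidates, $n$ votes and $D\ge d+k+1$. For each ordinary candidate $c$, let $f_c$ be a sum of terms of degree $d$. Suppose that the sizes of all the terms add up to at most $n/(Km^{d+k+1})$. Then, in polynomial time, we can exchange $z$ with a neighbour in some of the heads so that:
\begin{enumerate}
\item if $S$ contains $z,a_1,\ldots,a_{k-1}$, the score of each ordinary $c\in S$ changes by $f_c(S)$, the score of $z$ changes by minus the sum of these changes, and no other score changes;
\item if $z\notin S$, no score changes.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a term for $c$ that depends on $S\cap W$. It matters only when $c\in S$, so we may suppose that $c\notin W$. Put $\delta_i=s_i-s_{i+1}$. For $T\subseteq W$ and $1\le i\le k$, take a vote that begins
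\[
a_1\succ\cdots\succ a_{i-1}\succ T\succ z\succ c,
\]
with $T$ in any order, and exchange $z$ and $c$. If either of them has been eliminated, this has no effect. If both remain, along with the padding candidates, it moves $\delta_{i+|T\cap S|}$ points from $z$ to $c$ and affects no one else. The opposite exchange has the opposite effect.

Let $\Lambda$ be the set of integer combinations of these functions $S\mapsto\delta_{i+|T\cap S|}$. We show by downward induction on $i$ that $\delta_if\in\Lambda$ for every integer function $f$ of $S\cap W$. This is trivial for $i>k$, where $\delta_i=0$. For $i\le k$, writing $[\cdot]$ for an indicator, the induction hypothesis gives
\[
\delta_i\,[T\cap S=\emptyset]=\delta_{i+|T\cap S|}-\sum_{j\ge1}\delta_{i+j}\,[\,|T\cap S|=j\,]\ \in\ \Lambda .
\]
By inclusion and exclusion, $f$ is an integer combination of the indicators $[T\cap S=\emptyset]$. This completes the induction. Since $\gcd(\delta_1,\ldots,\delta_k)=\gcd(s_1,\ldots,s_k)=1$, every such $f$ lies in $\Lambda$.

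In particular, each of the at most $2^d$ indicators $[S\cap W=W']$ is produced by a constant number of exchanges. So there is a constant $K$ such that a term of size $M$ needs at most $KM$ exchanges. Each exchange needs a vote with a prescribed prefix of length at most $d+k+1$, and at least $n/m^{d+k+1}$ votes have this prefix. We can therefore use a different vote for every exchange, and the effects add up.
\end{proof}

\begin{theorem}\label{t:main}
Assume SETH. For every truncated scoring rule $X$ and every fixed number of manipulators, manipulation of $\elim(X)$ has base exactly $\beta(\lambda)$, where $\lambda$ is its branching rate. The same holds for $\seq(X)$.
\end{theorem}

\begin{proof}
Theorem~\ref{t:upper} gives the upper bound. Suppose that some algorithm runs in $\gamma_0^m n^{O(1)}$ time, where $1<\gamma_0<\beta(\lambda)$. Choose $\gamma\in(\gamma_0,\beta(\lambda))$, and take $b,r,g$ and the table $\tau$ from Lemma~\ref{l:block}. Now fix any $\kappa\ge3$. Consider a $\kappa$-SAT formula with $N$ variables and $O(N^\kappa)$ clauses, where $N$ is large.

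\step{Candidates.}
Split the variables into $t=\lceil N/g\rceil$ groups of size at most $g$. For group $i$, create a \emph{block} $B_i$, which is a copy of the $b$ candidates of the table. Associate with every $r$-subset of $B_i$ an assignment to group $i$, so that each assignment is associated with some securable set. Add the preferred candidate $p$, a rival $y$, the bank and the padding candidates. Then $m=bt+k+2$. The tie-breaking order agrees with the table inside each block, and puts $p$ last.

\step{Votes.}
Let $d=(\kappa+1)b+1$ and $A=\kappa+d+k+2$. Choose $D=\Theta(\log m)$ large enough that
\begin{equation}\label{e:D}
D^k(r/b)^{D-k}=o(m^{-A}).
\end{equation}
Start from the symmetric profile with one vote per head, in which all tails follow a fixed order that begins $p\succ a_1\succ\cdots\succ a_{k-1}\succ z$. It has $n=m^{\Theta(\log m)}$ votes. Put $\Delta=\lfloor n/m^A\rfloor$. As $\Delta\to\infty$, the values in $\tau$ and the points of the manipulators are $o(\Delta)$.

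For a set $S$ of remaining candidates, call $B_i$ \emph{finished} if $|B_i\setminus S|=r$. Call $B_i$ \emph{active} if $|B_i\setminus S|<r$ and either $i=1$ or $B_{i-1}$ is finished. Call a clause \emph{violated} if the blocks of its variables are finished and the assignments associated with their eliminated sets falsify it. For $c\in B_i$, let
\[
f_c(S)=\begin{cases}
\tau(B_i\setminus S,c)-\Delta&\text{if $y\in S$ and $B_i$ is active,}\\
-\Delta&\text{if $y\notin S$,}\\
0&\text{otherwise.}
\end{cases}
\]
For the other two ordinary candidates, let
\begin{align*}
f_y(S)&=-\Delta\cdot[B_t\text{ is finished}],\\
f_p(S)&=-2\Delta\cdot[y\in S\text{ and }B_t\text{ is finished}]\cdot(\text{number of violated clauses}).
\end{align*}
These functions consist of $O(m^\kappa)$ terms of degree $d$ and size at most $2\Delta$, with one term of $f_p$ for each clause. The sizes add up to $O(n/m^{d+k+2})$, so we can apply Lemma~\ref{l:votes}. The resulting votes are those of the non-manipulators. None of the functions is ever positive, so the exchanges do not lower the score of the bank whilst the padding candidates remain.

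We must also account for the tails. As long as the $k$ candidates $p,a_1,\ldots,a_{k-1}$ remain, no one else earns points from a tail. Moreover, a tail awards points only if its head contains fewer than $k$ remaining candidates. Suppose that at most $rt\le(r/b)m$ candidates have been eliminated. Then the fraction of such heads is at most $\binom D{k-1}(r/b)^{D-k+1}$. By (\ref{e:D}), the tails award $o(\Delta)$ points in total.

The count has three phases. We write $\sigma$ for $\sigma(S)$.

\step{Phase 1. Choosing an assignment. Rounds $1$ to $rt$.}
By induction, in each of these rounds one block is active, the earlier blocks are finished, and no other candidate has been eliminated. Indeed, in such a round each member $c$ of the active block $B_i$ has exactly $\sigma-\Delta+\tau(B_i\setminus S,c)$ points from the non-manipulators. Every other candidate has at least $\sigma-o(\Delta)$. So the round follows the table on $B_i$, with everyone else as a spectator.

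Whatever the manipulators do, each block thus loses exactly $r$ candidates. This selects an assignment to all the variables. By securing suitable sets one after another, the manipulators can select any assignment.

\step{Phase 2. Checking the assignment. Round $rt+1$.}
No block is active, and $y$ has $\sigma-\Delta+o(\Delta)$ points. If no clause is violated, $p$ has $\sigma+o(\Delta)$ points. Otherwise, $p$ has at most $\sigma-2\Delta+o(\Delta)$. Everyone else has at least $\sigma-o(\Delta)$. Hence $y$ is eliminated if the assignment satisfies the formula, and $p$ is eliminated if it does not.

\step{Phase 3. Electing $p$.}
Suppose that $y$ was eliminated. The non-manipulators now give $\sigma-\Delta$ points to each block candidate, and at least $\sigma$ to each of $p,a_1,\ldots,a_{k-1},z$. So all the block candidates are eliminated next.

All but a fraction $(k+1)D/m=o(1)$ of the votes have none of the $k+1$ survivors in their head. These votes rank the survivors in the same order, with $p$ first. Consider a round in which $j\ge2$ candidates remain, including $p$. If $s_1>s_j$, then $p$ outscores the last of them in this order. If $s_1=s_j$, all are tied and the tie-breaking order protects $p$. Hence $p$ wins.

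\step{Running time.}
We have shown that a manipulation exists iff the formula is satisfiable. The election is built in $2^{O(\log^2N)}$ time. Since $m\le bN/g+O(1)$ and $\gamma^{b/g}\le2$, we decide satisfiability in $2^{\theta N+O(\log^2N)}$ time, where $\theta=\log\gamma_0/\log\gamma<1$. As $\theta$ does not depend on $\kappa$, this contradicts SETH.
\end{proof}

The elections in this proof have at least $2^{gt}\ge\gamma^{m-k-2}$ reachable sets. So, with no complexity assumption at all, $\beta(\lambda)$ is the best possible base in a bound on the number of reachable sets in an election.

\section{Eliminate(veto) and Coombs' Rule}

Under a truncated rule, a manipulator can only rescue a few candidates. Under veto, a manipulator can choose freely among any number of tied losers. The same reduction then gives base $2$, and does not need Lemma~\ref{l:block}.

\begin{theorem}\label{t:veto}
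Assume SETH. For every fixed number of manipulators, manipulation has base exactly $2$ under $\elim(\mathit{veto})$, $\seq(\mathit{veto})$ and Coombs' rule.
\end{theorem}

\begin{proof}
For the upper bound, we use an observation that goes back to Coleman and Teague~\cite{ct}. Given a successful manipulation, let every manipulator instead rank $p$ first and veto the eliminated candidates in their order of elimination. Each loser now receives all $\ell$ vetoes, so the order is unchanged. No rival gains a first place, and $p$ loses none, so $p$ still wins under Coombs' rule too. It therefore suffices to search the $2^m$ sets of remaining candidates, trying each common veto at each set.

For the lower bound, we write votes from worst to best. Veto is then equivalent to the scoring vector with $k=1$ and $s_1=-1$. The proof of Lemma~\ref{l:votes} does not use the signs of the scores, so it still applies. For the blocks, take $b$ even, $r=b/2$ and $\tau=0$. The manipulators can secure any $r$-subset by vetoing its members in turn. With $g=\lfloor\log_2\binom b{b/2}\rfloor$, we have $2^g\ge\gamma^b$ for any given $\gamma<2$ once $b$ is large.

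We repeat the construction in Theorem~\ref{t:main} with two changes. First, we add ordinary candidates $p'$ and $p''$ with $f_{p'}=f_{p''}=0$. Second, each head gets three votes, with three different tail orders. In all three orders, $z$ is the worst candidate. The three best candidates, from best to worst, are respectively
\[
(p,p',p''),\qquad(p',p,p''),\qquad(p'',p,p').
\]
In Phases 1 and 2, only $z$ receives vetoes from tails, and it receives $o(\Delta)$ of them. These phases therefore run as before.

For Phase 3, let the manipulators rank $p$ best. Suppose that at least three candidates remain, including $p$. No tail vetoes $p$, so its score is exactly $\sigma$. Some candidate other than $p$ and $z$ remains, and by Lemma~\ref{l:votes} its score is at most $\sigma$, whether or not $z$ remains. As ties favour $p$, it survives. When two candidates remain, $p$ is preferred in at least a fraction $\frac23-o(1)$ of the votes, and wins.

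Finally, consider Coombs' stopping rule. All but a fraction $o(1)$ of the votes have none of $p,p',p''$ in their head. Whilst all three remain, no candidate is best in more than a fraction $\frac13+o(1)$ of the votes. So the count does not stop before Phase 2 is complete. Whilst $p$ remains, the same bound holds for every other candidate. So if $p$ survives Phase 2, it wins.
\end{proof}

\section{Eliminate(plurality)}

Theorem~\ref{t:main} reduces our question to counting. To bound a branching rate from below, we grow a tree of eliminated sets from $\emptyset$ to any desired depth, introducing fresh candidates as we go. At each set, all candidates that we do not mention have prohibitive values. This defines a table provided that different nodes carry different sets.

Let $\varphi_k$ be the positive root of $x^{k+1}=x^k+\cdots+x+1$. Thus $\varphi_1\approx1.6180$ is the golden ratio, $\varphi_2\approx1.8393$, and $\varphi_k$ increases to $2$.

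\begin{lemma}\label{l:fib}
If $X$ has depth $k$, the branching rate of $\elim(X)$ with one manipulator is at least $\varphi_k$.
\end{lemma}

\begin{proof}
At a branching node, introduce fresh candidates $c_0,\ldots,c_k$, in this tie-breaking order and all of value $0$. There is one branch for each $j\in\{0,\ldots,k\}$. On branch $j$, the manipulator has $c_0,\ldots,c_{j-1}$ in the top $j$ positions and gives no points to $c_j$. So $c_j$ is eliminated. We then force the elimination of the rescued candidates $c_0,\ldots,c_{j-1}$, and arrive at a new branching node after $j+1$ rounds in all.

Every set on or below branch $j$ contains $c_j$ and none of $c_{j+1},\ldots,c_k$. Hence different nodes carry different sets. To follow a path, the manipulator lists the rescued candidates in order, followed by $k$ extra candidates whose values are always prohibitive. The number $T(r)$ of branching nodes whose sets have size $r$ satisfies $T(r)=T(r-1)+\cdots+T(r-k-1)$ for $r>k$. It therefore grows at rate $\varphi_k$.
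\end{proof}

\begin{theorem}\label{t:stv}
Manipulation of STV by one voter can be solved in $O(1.51^m n)$ time. Assuming SETH, its base is exactly $\beta(\varphi_1)\approx1.5098$.
\end{theorem}

\begin{proof}
We bound $R(r)$ by the recurrence behind the algorithm in~\cite{csl}. Let $c$ be the candidate who would lose the first round without the manipulator's point. The runs that eliminate $c$ first reach at most $R(r-1)$ sets of size $r$. In any other run, the manipulator votes for $c$ and $c$ survives. The manipulator then votes for $c$ in the second round too, so the first two losers are determined. Hence $R(r)\le R(r-1)+R(r-2)$ for $r\ge2$. Together with Lemma~\ref{l:fib}, this gives $\lambda=\varphi_1$.

The solution of $\alpha\log_2\varphi_1=H(\alpha)$ is $\alpha\approx0.85611$, so $\beta(\varphi_1)\approx1.50979<1.51$. Now apply Theorems~\ref{t:upper} and~\ref{t:main}.
\end{proof}

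\section{Eliminate(scoring rule)}

We next show that STV is strictly the easiest of the truncated rules to manipulate. Approving more candidates raises the base only so far. Giving different scores to many positions raises it all the way to $2$.

\begin{theorem}\label{t:trunc}
Assume SETH. Let $X$ be a truncated scoring rule of depth $k\ge2$, and consider manipulation of $\elim(X)$ by one voter.
\begin{enumerate}
\item The base is at least $\beta(\varphi_k)\ge\beta(\varphi_2)\approx1.6346$.
\item If $X$ is $k$-approval, the base is at most $\beta(2)\approx1.7087$, and it tends to $\beta(2)$ as $k\to\infty$.
\item If $s_1>\cdots>s_k$ and $k\ge44$, the base is $2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{t:main}, it suffices to bound $\lambda$. The first part follows from Lemma~\ref{l:fib}.

For the second part, we reconstruct the count by asking questions about the manipulator's ballot. An approved candidate stays approved until eliminated. In each round, add a point to the values of the candidates already known to be approved, and let $c$ be the resulting loser. If $c$ is known to be approved, it is the true loser, since the true scores of the others can only be higher. Otherwise, ask if $c$ is currently approved. If it is not, then $c$ is again the true loser. If it is, record this and repeat.

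No candidate is the subject of two questions. After $r$ rounds, each candidate that we asked about has been eliminated or is still approved. So at most $r+k$ answers determine the first $r$ rounds. Thus $R(r)\le2^{r+k}$ and $\varphi_k\le\lambda\le2$. The limit follows as $\beta$ is continuous.

For the third part, introduce $k$ fresh candidates at each branching node. The manipulator ranks them on top, in any order. We repeat the following pair of rounds $k$ times. First, those of the $k$ candidates who remain have value $0$. As the scores $s_1,\ldots,s_k$ are distinct, the one ranked lowest is eliminated. Second, we force the elimination of a fresh marker candidate, which is specific to the history so far. The most recent marker, together with any candidate eliminated after it, identifies the node. We obtain $k!$ branches every $2k$ rounds, and the manipulator follows a path by concatenating the orders. Hence $\lambda\ge(k!)^{1/(2k)}\ge\sqrt{k/\mathrm{e}}$, which exceeds $4$ for $k\ge44$.
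\end{proof}

\section{Sequential Rules}

A manipulator who may re-vote is no longer tied to the candidates rescued earlier. The base then depends on the scoring rule only through its depth.

\begin{theorem}\label{t:seq}
Assume SETH. If $X$ is a truncated scoring rule of depth $k$, then manipulation of $\seq(X)$ by a fixed number $\ell$ of voters has base exactly $\beta(\ell k+1)$. This is approximately $1.7087$ if $\ell k=1$, approximately $1.9526$ if $\ell k=2$, and exactly $2$ if $\ell k\ge3$.
\end{theorem}

\begin{proof}
We have already seen that $\lambda\le\ell k+1$. For the converse, introduce $\ell k+1$ fresh candidates of value $0$ at every node. The manipulators can eliminate any one of them by filling their $\ell k$ scoring positions with the others. Different paths give different sets, so $R(r)=(\ell k+1)^r$. Now apply Theorem~\ref{t:main}. The maximising values of $\alpha$ are approximately $0.77291$ for $\lambda=2$ and $0.60909$ for $\lambda=3$.
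\end{proof}

Re-voting makes a manipulator more powerful~\cite{dnw}. Theorems~\ref{t:stv}--\ref{t:seq} show that this power is expensive to use. Assuming SETH, for plurality and for every $k$-approval rule, re-voting makes the problem facing a single manipulator exponentially harder in the worst case.

\section{Other Related Work}

Walsh~\cite{walsh} added pruning to the algorithm of Conitzer, Sandholm and Lang~\cite{csl}, and found it fast on random and sampled elections. Boehmer, Bredereck and Peters~\cite{bbp} studied whether a candidate can win an elimination election under some way of breaking ties. They gave an $O(2^mnm^2)$ dynamic program over sets of candidates, and ruled out $2^{o(m)}$ algorithms for STV under the Exponential Time Hypothesis. Bounds of that form do not identify the base. Note that our upper bounds rely on the tie-breaking order being fixed, and so do not apply to their problem.

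Elkind and Lipmaa~\cite{el} proposed elimination as a general way to make manipulation hard. Narodytska, Walsh and Xia~\cite{nwx} proved NP-hardness for the elimination versions of Borda. Fitzsimmons, Hemaspaandra and Hemaspaandra~\cite{fhh} compared the complexity of manipulating two-round runoffs with and without re-voting.

Several of our techniques have precedents. Balancing a branching bound against the number of stored subproblems goes back to Robson's algorithm for independent sets~\cite{robson}. Encoding groups of variables in gadgets of constant size is a standard way to obtain tight bounds from SETH~\cite{lms}. Lemma~\ref{l:votes} is in the spirit of Saari's theorem that most scoring rules can rank different subsets of candidates in unrelated ways~\cite{saari}, although we need exact scores and subexponentially many votes. The division of the count into selection, verification and clearing up follows the reductions in~\cite{bo,dnw}.

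\section{Conclusions}

Assuming SETH, a fixed tie-breaking order and a constant number of manipulators, we have determined how far the hardness of manipulating several elimination rules can be strengthened. For truncated scoring rules, the optimal base is $\beta(\lambda)$, where $\lambda$ is the branching rate. With one manipulator, this is approximately $1.5098$ for STV and $1.7087$ for the exhaustive ballot. For the elimination version of veto and for Coombs' rule, the base is $2$. Rules that NP-hardness cannot tell apart thus differ exponentially in their worst-case resistance, and STV is the least resistant of those studied here.

Several questions remain. First, we know the branching rate of $\elim(X)$ in closed form only for plurality with one manipulator. For $2$-approval, it lies between $\varphi_2$ and $2$. Second, our hard elections have $m^{O(\log m)}$ votes. We have not shown that the same bases are needed when the number of votes is polynomial in $m$. Third, we have not treated Borda scores, nor the rules in~\cite{dnw} that remove every candidate whose score is at most the mean. Finally, these are worst-case bounds, and they are compatible with manipulation being easy in typical elections~\cite{walsh}.

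\end{document}
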